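# A short proof of convergence rates for regression estimators in a class of Lévy processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Delaigle and Hall (2010) obtained convergence rates for regression estimators of the drift, stable scale and jump intensity of a Lévy process. We give a short, self-contained proof of their main theorem under their assumptions: the stable index is known, the jumps have a finite moment of some positive order, and the regression frequencies diverge sufficiently slowly. Comparing a characteristic function with its local average replaces the usual discretisation argument. Two of the three bounds are slightly sharpened, and the rates for estimating the jump distribution follow under the original model and smoothness conditions.

*JEL classification:* C13

*Keywords:* Deconvolution; Distinguished logarithm; Empirical characteristic function; Lévy process; Rates of convergence; Stable law

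## 1. Introduction

Lévy processes that combine a drift, a symmetric stable component and compound Poisson jumps are natural models for heavy-tailed financial returns. At high frequencies their characteristic exponent is almost linear in the unknown parameters, provided the stable index is known and the jump distribution is smooth. Chen, Delaigle and Hall (2010), hereafter CDH, therefore estimated the parameters by least-squares regression on the logarithm of the empirical characteristic function $\hat\phi$. Their Theorem 3.1 bounds the errors of these estimators, and all their upper bounds rest on it.

The difficulty in that theorem lies in taking the logarithm. The true characteristic function $\phi$ may be nearly as small as $(n^{-1}\log n)^{1/2}$ on the regression interval, and the data may have no mean. One must nevertheless show that $\hat\phi/\phi$ neither approaches the origin nor winds around it. CDH control this ratio in five steps. They deduce a fractional moment of the data from the behaviour of $\phi$ near zero, use it to bound the modulus of continuity of $\hat\phi$, transfer that bound to the ratio, apply Bernstein's inequality on a fine grid, and interpolate.

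We replace these steps by one inequality, valid for every distribution. Two observations lead to it. First, it is enough that $\hat\phi/\phi$ stay in the half-plane $\Re z>\frac12$, that is, that
$$\Re(\hat\phi\bar\phi)>\tfrac12|\phi|^2 .$$
Secondly, $\hat\phi\bar\phi$ and $|\phi|^2$ are themselves characteristic functions, and a characteristic function is furthest from its local average at the origin. Uniformity in frequency therefore costs only one expectation, computed at zero. The rest uses $1+x\le e^x$, $e^x\le1+x+x^2$ for $|x|\le1$, and Fubini's theorem. No grid, modulus of continuity or moment of the data appears, and no concentration inequality is quoted.

Related estimators were studied by Belomestny and Reiß (2006) for option prices, and by Gugushvili (2009) for a Gaussian component and jumps of finite variance. The customary uniform bound for $\hat\phi-\phi$ combines a grid, Hoeffding's inequality and a Lipschitz estimate; see Belomestny and Reiß (2015, Proposition 3.3) and Panov and Ryabchenko (2026, Lemma 3). The Lipschitz step has to be modified, as in CDH, when the mean is infinite. Neumann and Reiß (2009, Theorem 4.1) proved a stronger bound under any positive moment. Quoting it would shorten the proof of CDH, but would move the work into a bracketing-entropy argument. Lember and Krutto (2020) avoided grids for stable laws by using truncation and the Dvoretzky–Kiefer–Wolfowitz inequality, but the resulting rate is polynomially slower than is needed here.

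The ingredients of our argument are classical. Bounding the maximum of a random function by the integral of its exponential goes back to Salem and Zygmund (1954), and similar smoothing underlies PAC-Bayesian inequalities (Catoni, 2007). The positivity of $1-x^{-1}\sin x$ is the device in the usual proof of Lévy's continuity theorem (Durrett, 2019, Section 3.3). Our exponential moment is a standard Cramér–Chernoff calculation. We have not seen these ideas combined as in Lemma A.1.

Section 2 describes the model and estimators, and Section 3 states the results. The whole proof of the main theorem is in Appendix A.1, and Appendix A.2 treats the jump distribution. We do not consider the minimax lower bounds of CDH, which are independent of that theorem.

## 2. Model and methodology

### 2.1. Lévy process model

Let $X_1,\ldots,X_n$ be independent copies of a random variable with characteristic function $\phi=e^\psi$, where
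$$\psi(t)=\mathrm{i}tb-c|t|^\alpha+\lambda\{\chi(t)-1\}+r(t). \tag{2.1}$$
Here $b$ is real, $c,\lambda>0$, the index $\alpha\in(0,2]$ is known, and $\chi$ is the characteristic function of a jump size $Z$. The continuous function $r$ satisfies
$$r(t)=O(|t|^\eta)\ \text{ as }t\to0,\qquad r(t)=-\lambda_1+O\{g(t)\}\ \text{ as }|t|\to\infty, \tag{2.2}$$
where $\eta>0$, $\lambda_1$ is real, and $g\ge0$ decreases to zero as $|t|\to\infty$. This is the general model (2.20) of CDH. Their basic model has $r\equiv0$, and then we take $\lambda_1=0$ and $g\equiv0$.

### 2.2. Estimators

Put $\hat\phi(t)=n^{-1}\sum_j e^{\mathrm{i}tX_j}$, and let $\hat\psi$ be the continuous logarithm of $\hat\phi$ with $\hat\psi(0)=0$. In particular, $\Re\hat\psi=\log|\hat\phi|$. If a zero of $\hat\phi$ leaves an estimator undefined, it may be given any value; we shall see that this has probability tending to zero.

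Given an interval $\mathcal T=[s_1,s_2]$, the estimators $\hat b$ and $(\hat c,\hat\lambda)$ minimise, respectively,
$$\int_{\mathcal T}\{\Im\hat\psi(t)-tb\}^2\,dt,\qquad \int_{\mathcal T}\{\Re\hat\psi(t)+\lambda+ct^\alpha\}^2\,dt. \tag{2.3}$$

Let $F$ be the distribution function of $Z$, $f$ its density, and $a=E\{ZI(|Z|\le p)\}$ for a fixed $p>0$. To estimate these, put $\hat\chi(t)=1+\hat\lambda^{-1}\{\hat\psi(t)-\mathrm{i}t\hat b+\hat ct^\alpha\}$ for $0\le t\le t_1$, and define
$$\begin{aligned}
\hat f(x)&=\frac1\pi\int_0^{t_1}\Re\{e^{-\mathrm{i}tx}\hat\chi(t)\}\,dt,\\
\widehat F(x)&=\frac12-\frac1\pi\int_0^{t_1}t^{-1}\Im\{e^{-\mathrm{i}tx}\hat\chi(t)\}\,dt,\\
\hat a&=\frac2\pi\int_0^{t_1}w(t)\,\Im\hat\chi(t)\,dt,
\end{aligned}\tag{2.4}$$
where $w(t)=t^{-2}\sin pt-pt^{-1}\cos pt$. CDH specify only the increments of $\widehat F$. We have fixed the additive constant by using the inversion formula of Gil-Pelaez (1951).

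## 3. Theoretical properties

### 3.1. Properties of estimators of $b$, $c$ and $\lambda$

Write $s_3=s_2-s_1$ and
$$\delta_{n1}=(n^{-1}\log n)^{1/2}\exp(cs_2^\alpha),\qquad
\delta_{n2}=\int_{\mathcal T}\{|\chi(t)|+g(t)+n^{-1/2}\exp(ct^\alpha)\}\,dt .$$
Our conditions are those of CDH:

(a) the data follow the model (2.1)–(2.2);

(b) $E|Z|^\eta<\infty$ for some $\eta>0$;

(c) $s_1,s_2\to\infty$, $0<s_3<\rho s_2$ for a fixed $\rho\in(0,1)$, and $\delta_{n1}\to0$.

Condition (b) is used only to show that $|\phi(t)|\to1$ at a polynomial rate as $t\to0$. Condition (c) keeps $|\phi|$ above the noise level on $[0,s_2]$. It allows $\delta_{n1}$ to vanish arbitrarily slowly and places no lower bound on $s_3$.

**Theorem 3.1.** *Under* (a)–(c),
$$\begin{gathered}
\hat b-b=O_p(s_2^{-1}s_3^{-1}\delta_{n2}),\qquad
\hat c-c=O_p(s_2^{1-\alpha}s_3^{-2}\delta_{n2}),\\
\hat\lambda-(\lambda+\lambda_1)=O_p(s_2s_3^{-2}\delta_{n2}).
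\end{gathered}\tag{3.1}$$

The first bound is that of CDH. Their second and third are $O_p(s_2^{2-\alpha}s_3^{-3}\delta_{n2})$ and $O_p(s_2^2s_3^{-3}\delta_{n2})$, which exceed ours by the factor $s_2/s_3>1$. Thus (3.1) contains their theorem.

Explicit rates follow by substitution. In both cases below we assume (a) and (b), and $\theta$ denotes $b$, $c$ or $\lambda+\lambda_1$.

**Case 1.** *Ordinary smooth jumps.* Suppose $|\chi(t)|\le C_1(1+|t|)^{-\beta}$ and $g(t)=O(|t|^{-\beta_1})$, where $\beta,\beta_1>0$. Take $s_2=(c_0\log n)^{1/\alpha}$ with $0<cc_0<\frac12$, and $s_3\asymp s_2$ with $s_3<\rho s_2$. Then $\delta_{n2}=O(s_2^{1-(\beta\wedge\beta_1)})$. With $k_b=1$, $k_c=\alpha$ and $k_{\lambda+\lambda_1}=0$, we obtain
$$\hat\theta-\theta=O_p\big[(\log n)^{-\{k_\theta+(\beta\wedge\beta_1)\}/\alpha}\big]. \tag{3.2}$$

**Case 2.** *Supersmooth jumps.* Suppose $|\chi(t)|\le C_1\exp(-c_1|t|^\beta)$ and $g(t)=O\{\exp(-c_1|t|^\beta)\}$, where $c_1>0$ and $\beta\ge\alpha$. Take $s_1=(c_2\log n)^{1/\beta}$ and keep $s_3$ fixed. If $\beta>\alpha$, choose $c_2\ge(2c_1)^{-1}$ and put $\xi=\frac12$. If $\beta=\alpha$, choose $c_2=\{2(c+c_1)\}^{-1}$ and put $\xi=c_1c_2$. Then, for every $\zeta>0$, we have $\delta_{n2}=O(n^{\zeta-\xi})$, and so
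$$\hat\theta-\theta=O_p(n^{\zeta-\xi})\quad\text{for every }\zeta>0. \tag{3.3}$$

### 3.2. Properties of estimators of the distribution of $Z$

The next result recovers Theorems 3.2 and 3.3 of CDH, which concern the basic model.

**Theorem 3.2.** *Assume* (a) *with $r\equiv0$, and* (b).

(i) *Let $\chi$ and $\mathcal T$ be as in Case 1, and let $t_1=(c_0'\log n)^{1/\alpha}$ with $0<cc_0'<\frac12$. Then $\sup_x|\widehat F(x)-F(x)|$ and $|\hat a-a|$ are $O_p\{(\log n)^{-\beta/\alpha}\}$. If $\beta>1$, then $\sup_x|\hat f(x)-f(x)|=O_p\{(\log n)^{-(\beta-1)/\alpha}\}$.*

(ii) *Let $\chi$ and $\mathcal T$ be as in Case 2, and let $t_1=(c_2'\log n)^{1/\beta}$, where $c_2'$ obeys the same restriction as $c_2$. Then all three errors are $O_p(n^{\zeta-\xi})$ for every $\zeta>0$.*

## Appendix. Proofs

Throughout, $C$ denotes a positive constant that does not depend on $n$, $t$ or $x$, and may change between appearances.

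### A.1. Proof of Theorem 3.1

**Lemma A.1.** *Let $\hat\phi$ be computed from $n$ independent observations with an arbitrary characteristic function $\phi$. For $u\le v$ and $h>0$,*
$$\begin{aligned}
&P\Big[\Re\{\hat\phi(t)\bar\phi(t)\}\le\tfrac12|\phi(t)|^2\text{ for some }t\in[u,v]\Big]\\
&\qquad\le\frac{3n}8\sup_{|t|\le h}\{1-|\phi(t)|^2\}+\frac1{2h}\int_{u-h}^{v+h}e^{-n|\phi(t)|^2/16}\,dt .
\end{aligned}\tag{A.1}$$

*Proof.* Write $A\kappa(t)$ for the average of a function $\kappa$ over $[t-h,t+h]$. If $\kappa$ is the characteristic function of a variable $Y$, then for all $t$,
$$|\kappa(t)-A\kappa(t)|=\Big|E\Big\{e^{\mathrm{i}tY}\Big(1-\frac{\sin hY}{hY}\Big)\Big\}\Big|\le E\Big(1-\frac{\sin hY}{hY}\Big)=1-A\kappa(0).$$
For fixed data, both $\kappa_1=|\phi|^2$ and $\kappa_2=\hat\phi\bar\phi$ are characteristic functions. Hence $Q=\frac n8(\kappa_1-2\Re\kappa_2)$ satisfies $|Q-AQ|\le V$ everywhere, where
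$$V=\tfrac n8\big[\{1-A\kappa_1(0)\}+2\{1-A\kappa_2(0)\}\big]\ge0 .$$
On the event in (A.1) we have $Q(t)\ge0$ for some $t\in[u,v]$. Since $1+Q\le e^Q$, it follows that
$$1\le1+Q(t)\le V+A(1+Q)(t)\le V+\frac1{2h}\int_{u-h}^{v+h}e^{Q}.$$
The probability of that event is therefore at most the mean of the right-hand side.

As $E\kappa_2=\kappa_1$, we have $EV=\frac{3n}8\{1-A\kappa_1(0)\}$, which gives the first term in (A.1). For the second, fix $t$ and write $Q=\frac n8|\phi|^2-\sum_jU_j$, with $U_j=\frac14\Re(e^{\mathrm{i}tX_j}\bar\phi)$. Then $EU_j=\frac14|\phi|^2$ and $|U_j|\le\frac14|\phi|$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$Ee^{Q}\le e^{n|\phi|^2/8}\big(1-\tfrac14|\phi|^2+\tfrac1{16}|\phi|^2\big)^n\le e^{-n|\phi|^2/16}.\qquad\square$$

*The logarithm.* Choose one $\eta\in(0,\alpha]$ for which both (2.2) and (b) hold. Since $1-\cos x\le2|x|^\eta$ and $r$ is bounded, (2.1) gives
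$$1-|\phi(t)|^2\le-2\Re\psi(t)=O(|t|^\eta)\ \text{ as }t\to0,\qquad |\phi(t)|\ge C^{-1}e^{-c|t|^\alpha}\ \text{ for all }t. \tag{A.2}$$
Let $\mathcal E$ be the event that $\Re(\hat\phi/\phi)>\frac12$ throughout $[0,s_2]$. Apply Lemma A.1 to this interval with $h=n^{-2/\eta}$. By (c), $s_2^\alpha=O(\log n)$, so $(s_2+h)^\alpha=s_2^\alpha+o(1)$. Hence $n|\phi|^2/16\ge(\log n)/(C\delta_{n1}^2)$ on $[-h,s_2+h]$, and
$$1-P(\mathcal E)\le O(n^{-1})+(1+s_2n^{2/\eta})\,n^{-1/(C\delta_{n1}^2)}\to0 .$$

In the half-plane $\Re z>\frac12$ the principal logarithm is analytic, with derivative at most 2 in modulus, so $|\mathrm{Log}\,z|\le2|z-1|$ there. On $\mathcal E$, the function $\psi+\mathrm{Log}(\hat\phi/\phi)$ is a continuous logarithm of $\hat\phi$ on $[0,s_2]$ that vanishes at zero. It therefore equals $\hat\psi$. Since $E|\hat\phi-\phi|^2=(1-|\phi|^2)/n$, we obtain
$$E\{|\hat\psi(t)-\psi(t)|\,I(\mathcal E)\}\le Cn^{-1/2}\{1-|\phi(t)|^2\}^{1/2}e^{ct^\alpha},\qquad0\le t\le s_2. \tag{A.3}$$

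*The regressions.* On $\mathcal T$, write
$$\hat\psi(t)=\mathrm{i}tb-ct^\alpha-(\lambda+\lambda_1)+\epsilon(t),\qquad\epsilon=(\hat\psi-\psi)+\lambda\chi+(r+\lambda_1).$$
By (2.2), (A.3) and Markov's inequality, $L=\int_{\mathcal T}|\epsilon|$ is $O_p(\delta_{n2})$.

Choose $t_0\in\mathcal T$ so that $y(t)=t^\alpha-t_0^\alpha$ integrates to zero over $\mathcal T$. With all integrals taken over $\mathcal T$, the least-squares formulae for (2.3) read
$$\hat b-b=\frac{\int t\,\Im\epsilon}{\int t^2},\qquad\hat c-c=-\frac{\int y\,\Re\epsilon}{\int y^2},\qquad\hat\lambda-(\lambda+\lambda_1)=-\frac{\int\Re\epsilon}{s_3}-t_0^\alpha(\hat c-c).$$
On $\mathcal T$ we have $(1-\rho)s_2\le t\le s_2$, so $|y(t)|\asymp s_2^{\alpha-1}|t-t_0|$ by the mean value theorem. Also $|t-t_0|\le s_3$ and $\int(t-t_0)^2\ge s_3^3/12$. The three errors are therefore at most
$$Cs_2^{-1}s_3^{-1}L,\qquad Cs_2^{1-\alpha}s_3^{-2}L,\qquad s_3^{-1}L+Cs_2s_3^{-2}L$$
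in modulus, respectively. Since $s_3<s_2$, this proves (3.1). $\square$

**Remark 1** (*Choice of branch*). CDH do not specify a branch of the logarithm. Their proof works on $\mathcal T$ with $\hat\psi=\psi+\mathrm{Log}(\hat\phi/\phi)$, which we have shown to agree on $\mathcal E$ with the continuous branch. Their model could also be read as restricting $\phi$ only near zero and infinity, allowing zeros in between. In that case, apply Lemma A.1 with $[u,v]=\mathcal T$. The same proof gives (3.1) for $\hat c$ and $\hat\lambda$, which involve no branch, and for $\hat b$ computed from their branch.

### A.2. Proof of Theorem 3.2

In both parts $(n^{-1}\log n)^{1/2}\exp(ct_1^\alpha)\to0$, so the argument leading to (A.3) applies with $t_1$ in place of $s_2$. With the first part of (A.2), it gives
$$J=\int_0^{t_1}t^{-1}|\hat\psi-\psi|\,dt=O_p\{n^{-1/2}\exp(ct_1^\alpha)\log t_1\}.$$
Put $m_n=J+|\hat\lambda-\lambda|+t_1|\hat b-b|+t_1^\alpha|\hat c-c|$. By (3.2) and (3.3), $m_n$ is $O_p(t_1^{-\beta})$ in part (i), and $O_p(n^{\zeta-\xi})$ for every $\zeta>0$ in part (ii). On $[0,t_1]$,
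$$\hat\lambda(\hat\chi-\chi)=R+(\hat\lambda-\lambda)(1-\chi),\qquad R=\hat\psi-\psi-\mathrm{i}t(\hat b-b)+t^\alpha(\hat c-c), \tag{A.4}$$
and $\int_0^{t_1}t^{-1}|R|\,dt\le Cm_n$.

By Fourier inversion, $F$, $a$ and (when $\chi$ is integrable) $f$ are given by (2.4) with $\chi$ in place of $\hat\chi$ and $t_1=\infty$. We subtract these formulae from (2.4) and insert (A.4). The term $1-\chi$ contributes a bounded integral to $\widehat F-F$, because
$$\int_0^{t_1}\frac{\Im[e^{-\mathrm{i}tx}\{1-\chi(t)\}]}t\,dt=-E\int_0^{t_1}\frac{\sin tx+\sin t(Z-x)}t\,dt$$
and the sine integral is bounded. The interchange of integrals is justified by (b), since the last numerator is at most $\min(2,t|Z|)$ in modulus. The contribution of $1-\chi$ to $\hat a-a$ is bounded too, because $|w(t)|\le C\min(1,t^{-1})$ and hence $\int_0^\infty|w\,\Im\chi|<\infty$.

As $\hat\lambda\to\lambda>0$ in probability, it follows that, with probability tending to one,
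$$\begin{aligned}
\sup_x|\widehat F(x)-F(x)|+|\hat a-a|&\le C\Big(m_n+\int_{t_1}^\infty t^{-1}|\chi|\,dt\Big),\\
\sup_x|\hat f(x)-f(x)|&\le C\Big(t_1m_n+\int_{t_1}^\infty|\chi|\,dt\Big).
\end{aligned}$$
In part (i) the first tail integral is $O(t_1^{-\beta})$, and the second is $O(t_1^{1-\beta})$ when $\beta>1$. In part (ii) both are $O(n^{\zeta-\xi})$ for every $\zeta>0$. This proves the theorem. $\square$
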